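# Data-driven control without a noise bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust designs from noisy data require a bound on the noise, which the data cannot supply. We determine how much is lost when the controller is chosen without it. The setting is a linear system with $n$ states, input-state data of full row rank, and process noise with a matrix energy bound. From the data alone we construct one linear time-invariant (LTI) dynamic controller, in discrete or continuous time. It quadratically stabilizes the data-consistent systems for every noise bound that can be inflated by a factor $c_n=\frac1\pi\ln n+O(\ln\ln n)$ while the linear matrix inequality obtained from Petersen's lemma stays feasible. The factor depends only on $n$ and is below $4$ for $n=100$. The controller is the linear quadratic regulator of the least-squares model for a suitably colored disturbance. In discrete time, the factor is asymptotically optimal among LTI controllers of any order, including the constant $1/\pi$. For some multi-input discrete-time data, static gains need a factor of order at least $n^{1/4}$.

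## 1 Introduction

### Motivation and the role of the noise bound

Bisoffi, De Persis and Tesi [1] describe the linear systems consistent with noisy data as a matrix ellipsoid. With Petersen's lemma they obtain a linear matrix inequality (LMI) that is necessary and sufficient for quadratic stabilization of this ellipsoid. Besides the data, the LMI needs an $n\times n$ matrix that bounds the energy of the noise in every direction. This matrix is rarely known. An underestimate voids the guarantee, and an overestimate can make the LMI infeasible.

The ellipsoid in [1] has three parameters. Its center, which is the least-squares estimate, and one of its two shape matrices depend only on the data. The noise bound enters only the other shape matrix. The discussion in [1, §4.2] uses this structure to contrast certainty-equivalence design, which ignores the bound, with robust design, which uses it.

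This raises a quantitative question. Can one controller, computed from the data alone, do nearly as well as the LMI for all noise bounds at once?

### Contributions

*(C1)* For all data of full row rank, we construct one dynamic LTI controller that matches the LMI for every matrix energy bound, up to a factor $c_n=\frac1\pi\ln n+O(\ln\ln n)$ in the noise amplitude (Theorems 1 and 2). The underlying result is model-based: a single state-feedback controller is within $c_n$ of the optimal $\mathcal H_\infty$ norm for every disturbance input matrix (Proposition 2).

*(C2)* In discrete time, no LTI controller of any order improves the leading term $\frac1\pi\ln n$. This holds for single-input data from one trajectory, even when no common Lyapunov function is required (Theorem 3).

*(C3)* In discrete time, the best factor for static gains lies between $(n^{1/4}-1)/4$ and $\sqrt n$, where the lower bound uses $n$ inputs (Theorem 4). So memory in the controller, which does not help quadratic stabilization when the bound is known, is essential when it is unknown.

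### Relations with the literature

*(C1)* The exact conditions in [1,2,3] take the noise bound as given. If only its scale is unknown, the scale can be optimized, as in [4, §4.1], but the controller still depends on the assumed shape. Certainty-equivalence and regularized regulators [5,6] need no bound, and [7] infers a covariance bound under statistical assumptions. We know of no earlier comparison with the exact LMI that is uniform over all data and all matrix bounds.

The linear quadratic regulator is classically $\mathcal H_2$-optimal for every disturbance input matrix; see [8] for a recent account. Proposition 2 is an $\mathcal H_\infty$ counterpart of that property. Solving $\mathcal H_\infty$ problems by frequency-weighted quadratic design goes back to Kwakernaak [9] and Grimble [10]. Their weights depend on the disturbance model, whereas ours depends only on the regulator poles.

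Our main tool, Proposition 1, concerns weighted analytic projections. Such projections, and logarithmic estimates for finite-rank operators, are central in Bourgain's work on the disc algebra [11]. We claim no priority for the order $\ln n$ in that scalar setting. We obtain the constant $1/\pi$ by combining the Schur test with the Fourier method for triangular truncation; compare [12,13].

*(C2)* The constant $1/\pi$ is that of Landau's theorem on partial sums of bounded power series [14]. Our averaging over rotations is the device used to prove the Kharshiladze–Lozinski theorem [15].

*(C3)* The upper bound $\sqrt n$ is the classical log-determinant argument [16] applied to the LMI of [1]. The contribution here is the lower bound.

### Structure

Section 2 states the problem. Section 3 constructs the controller, and Section 4 proves the lower bounds. Section 5 interprets the results. The appendix contains the approximation step that bounds the controller order.

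## 2 Preliminaries and problem setting

### 2.1 Notation and quadratic stability

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\|\cdot\|_F$ for the Frobenius norm and $\dagger$ for the pseudoinverse. *Stable* means Schur in discrete time and Hurwitz in continuous time. For a transfer matrix, $\|\cdot\|_\infty$ is the supremum of $\|\cdot\|$ on the unit circle or the imaginary axis, respectively.

The unit circle is $\mathbb T$, with normalized arc length $\sigma$. A rational function of $\zeta$ is called *analytic* if it has no poles in $|\zeta|\le1$. For rational $f$ without poles on $\mathbb T$, $P_-f$ is the part of its Laurent series on $\mathbb T$ with negative powers, and $P_+f:=f-P_-f$. A Blaschke product of degree $n$ is $b(\zeta)=\prod_{i=1}^n(\zeta-\lambda_i)/(1-\bar\lambda_i\zeta)$ with $|\lambda_i|<1$. It is *real* if its coefficients are real.

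The next fact follows from Petersen's lemma and the bounded real lemma.

**Fact 1** ([17,18]). *Let $\mathsf A,\mathsf E,\mathsf C$ be real matrices. The matrices $\mathsf A+\mathsf E\Gamma\mathsf C$, with $\Gamma$ real and $\|\Gamma\|\le1$, have a common strict quadratic Lyapunov function if and only if $\mathsf A$ is stable and $\|\mathsf C(zI-\mathsf A)^{-1}\mathsf E\|_\infty<1$.*

### 2.2 Problem formulation

The unknown system is $x^+=A_\star x+B_\star u+d$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. In continuous time, $x^+$ stands for $\dot x$. The matrices $X_0,U_0,X_1,D_0$ collect $T$ samples of $x,u,x^+,d$, so that
$$X_1=A_\star X_0+B_\star U_0+D_0 .$$
The first three matrices are the data, and $D_0$ is unknown. As in [1], we assume the following throughout.

**Assumption 1.** *The matrix $W:=\begin{bmatrix}X_0\\U_0\end{bmatrix}$ has full row rank.*

A *noise bound* is a real matrix $\Delta$ with $n$ rows. It expresses the hypothesis $D_0D_0^\top\preceq\Delta\Delta^\top$. The systems consistent with it are
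$$\mathcal C_\Delta:=\{[A\ \ B]:\ X_1=[A\ \ B]W+D,\ DD^\top\preceq\Delta\Delta^\top\}.$$
Define
$$\mathbf A:=WW^\top,\qquad H:=\mathbf A^{-1/2},\qquad [A_c\ \ B_c]:=X_1W^\dagger,$$
$$D_c:=X_1-[A_c\ \ B_c]W,\qquad Q_\Delta:=\Delta\Delta^\top-D_cD_c^\top .$$
Since $D_cW^\top=0$, the matrix $[A_c\ \ B_c]+\Theta$ belongs to $\mathcal C_\Delta$ exactly when $\Theta\mathbf A\Theta^\top\preceq Q_\Delta$. We call $\Delta$ *admissible* if $Q_\Delta\succeq0$, that is, if $\mathcal C_\Delta$ is nonempty. In that case, by [1, Prop. 1],
$$\mathcal C_\Delta=\{[A_c\ \ B_c]+Q_\Delta^{1/2}\Gamma H:\ \|\Gamma\|\le1\}.\tag{1}$$
Also,
$$Q_{c\Delta}\succeq c^2Q_\Delta\qquad\text{for } c\ge1.\tag{2}$$

A *controller* is a real finite-dimensional LTI system
$$\xi^+=A_K\xi+B_Kx,\qquad u=C_K\xi+D_Kx .$$
It *quadratically stabilizes* a set of systems if the resulting closed loops have a common strict quadratic Lyapunov function. An admissible $\Delta$ is *feasible* if some static gain $u=Kx$ quadratically stabilizes $\mathcal C_\Delta$. Feasibility is exactly what the LMIs in [1, Thms. 1 and 2] decide.

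**Definition 1.** Let $c\ge1$. A controller is *$c$-universal* for the data if it quadratically stabilizes $\mathcal C_\Delta$ for every admissible $\Delta$ such that $c\Delta$ is feasible. It is *weakly $c$-universal* if, for all such $\Delta$, it stabilizes each system in $\mathcal C_\Delta$.

The Lyapunov function may depend on $\Delta$, but the controller may not. We seek the smallest $c$ that can be achieved for all data with $n$ states.

### 2.3 Reformulation through closed-loop responses

If $(A_c,B_c)$ is not stabilizable, no bound is feasible and Definition 1 is vacuous. So assume that it is stabilizable.

Take a controller that stabilizes the model $x^+=A_cx+B_cu+w$. Let $\Phi=\begin{bmatrix}\Phi_x\\\Phi_u\end{bmatrix}$ be the closed-loop transfer matrix from $w$ to $(x,u)$. It satisfies
$$[\,zI-A_c\ \ \ -B_c\,]\,\Phi(z)=I.\tag{3}$$
We call $G:=H\Phi$ the *response* of the controller.

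Let $K_0$ be the linear quadratic regulator of the model for the stage cost $|y|^2$, where $y:=H\begin{bmatrix}x\\u\end{bmatrix}$. The matrix $A_0:=A_c+B_cK_0$ is stable. The Riccati equation [19] provides $X\succ0$ and $R\succ0$ such that, for $w=0$,
$$|y|^2+(x^+)^\top Xx^+-x^\top Xx=|v|^2,\qquad v:=R^{1/2}(u-K_0x).$$
In continuous time, the increment of $x^\top Xx$ is replaced by its derivative.

Let $G_0$ and $U$ be the transfer matrices from $w$ and from $v$ to $y$ when $u=K_0x+R^{-1/2}v$. Both have state matrix $A_0$. The last identity gives $U^*U=I$ on the stability boundary.

**Lemma 1.** *Let $\Delta$ be admissible.*

1. *A controller quadratically stabilizes $\mathcal C_\Delta$ if and only if it stabilizes the model and $\|GQ_\Delta^{1/2}\|_\infty<1$.*
2. *The responses are exactly the matrices $G_0+UV$ with $V$ real rational, stable and strictly proper.*
3. *If some controller quadratically stabilizes $\mathcal C_\Delta$, then $\Delta$ is feasible.*
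4. *Let $Q_\Delta=EE^\top$. If a real rational, stable, strictly proper $\Psi$ satisfies $[zI-A_c\ \ -B_c]\Psi=E$ and $\|H\Psi\|_\infty<1$, then $\Delta$ is feasible.*

*Proof.* Item 1 is Fact 1 applied to (1).

For item 2, a stabilizing controller gives $V=R^{1/2}(\Phi_u-K_0\Phi_x)$. Conversely, let $V=C_V(zI-A_V)^{-1}B_V$ with $A_V$ stable, and use
$$\xi^+=A_V(\xi+B_Vx)-B_V(A_cx+B_cu),\qquad u=K_0x+R^{-1/2}C_V(\xi+B_Vx).\tag{4}$$
Then $\eta:=\xi+B_Vx$ obeys $\eta^+=A_V\eta+B_Vw$. Hence the closed loop is stable and $v=Vw$.

For item 3, write the common Lyapunov function with matrix $\mathsf P^{-1}$, and let $\mathsf C$ map $(x,\xi)$ to $(x,u)$. Put $\Sigma:=\mathsf C\mathsf P\mathsf C^\top$, $P:=\Sigma_{11}\succ0$ and $K:=\Sigma_{21}P^{-1}$. In discrete time, the upper-left block of the Lyapunov inequality in $\mathsf P$ is $[A\ \ B]\Sigma[A\ \ B]^\top\prec P$. A Schur complement gives
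$$\Sigma\succeq\begin{bmatrix}I\\K\end{bmatrix}P\begin{bmatrix}I\\K\end{bmatrix}^\top,$$
so $(A+BK)P(A+BK)^\top\prec P$ on $\mathcal C_\Delta$. In continuous time, that block is $(A+BK)P+P(A+BK)^\top\prec0$ directly.

For item 4, take $V=R^{1/2}(\Psi_u-K_0\Psi_x)E^\dagger$. Its response satisfies $GE=H\Psi E^\dagger E$, so items 1 and 3 apply. $\square$

## 3 Data-driven control for all noise bounds

Set
$$\varepsilon:=\frac1{1+\ln n},\qquad \Lambda_n:=\frac{(1+\varepsilon)\ln(1+2n/\varepsilon^2)}{2\arctan(1/\varepsilon)},\qquad c_n:=\sqrt{1+\Lambda_n^2}.\tag{5}$$
Then $\pi c_n=\ln n+2\ln\ln n+O(1)$. For example, $c_{10}<3$, $c_{100}<3.9$ and $c_{1000}<4.7$.

Quadratic design amounts to applying $P_-$. This operation is linear, which is why its result does not depend on the disturbance input matrix. However, $P_-$ is unbounded in the supremum norm. We show that a scalar weight reduces its norm below $\Lambda_n$ on functions with $n$ prescribed poles in the disc.

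Fix a real Blaschke product $b$ of degree $n$, and let $\rho:=(1-\varepsilon)/(1+\varepsilon)$. For $\zeta,\omega\in\mathbb T$, define
$$\kappa(\zeta,\omega):=\left|\frac{b(\zeta)-b(\omega)}{(\zeta-\omega)\,(b(\zeta)-\rho\,b(\omega))}\right|,\qquad (\mathcal Kp)(\zeta):=\int\kappa(\zeta,\omega)p(\omega)\,d\sigma(\omega).$$
The kernel $\kappa$ extends continuously to the diagonal.

**Lemma 2.** *If $f$ is a vector-valued rational function and $bf$ is analytic, then $|P_-f|\le\mathcal K|f|$ on $\mathbb T$.*

*Proof.* For $|\zeta|>1$,
$$P_-f(\zeta)=\int f(\omega)\frac{\omega}{\zeta-\omega}\,d\sigma(\omega).$$
Take $\zeta$ near $\mathbb T$, so that $1\le|b(\zeta)|<\infty$. We have
$$\frac{b(\zeta)-b(\omega)}{b(\zeta)-\rho b(\omega)}-1=-\frac{(1-\rho)\,b(\omega)}{b(\zeta)-\rho b(\omega)} .$$
The product of this expression with $f(\omega)\omega/(\zeta-\omega)$ is analytic in $\omega$ and vanishes at $0$, so its integral is zero. Therefore
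$$P_-f(\zeta)=\int f(\omega)\,\omega\,\frac{b(\zeta)-b(\omega)}{(\zeta-\omega)(b(\zeta)-\rho b(\omega))}\,d\sigma(\omega).$$
Let $|\zeta|\downarrow1$ and take norms. $\square$

The next lemma is the key estimate. It is uniform over the zeros of $b$, however close they are to each other or to $\mathbb T$.

**Lemma 3.** *With $M:=n/\varepsilon^2$, the norm of $\mathcal K$ on $L^2(\sigma)$ is at most*
$$\Lambda^\circ:=\frac{(1+\varepsilon)\operatorname{arsinh}M}{2\arctan(1/\varepsilon)}<\Lambda_n .$$

*Proof.* Write $b(e^{i\theta})=e^{in\varphi(\theta)}$. The function $\varphi$ is smooth and strictly increasing, with $\varphi(\theta+2\pi)=\varphi(\theta)+2\pi$. For $0<\theta-\theta'<2\pi$, put $t:=(\varphi(\theta)-\varphi(\theta'))/2\in(0,\pi)$. Then
$$2\sin\tfrac{\theta-\theta'}2\ \kappa(e^{i\theta},e^{i\theta'})=\frac{2|\sin nt|}{\sqrt{(1-\rho)^2+4\rho\sin^2nt}}\le\min\Big\{\frac2{1+\rho},\ \frac{2n\sin t}{1-\rho}\Big\}.$$
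The last expression equals $(1+\varepsilon)\min\{1,n\sin t/\varepsilon\}$. By concavity and monotonicity of $\arctan$, it is at most
$$\frac{1+\varepsilon}{\arctan(1/\varepsilon)}\,\arctan(M\sin t).$$

Choose $r\in(0,1)$ with $M=2r/(1-r^2)$. Expanding $\ln\frac{1+re^{it}}{1-re^{it}}$ gives
$$\arctan(M\sin t)=\sum_{j\ge1,\ j\text{ odd}}\frac{2r^j}{j}\sin jt,\qquad \sum_{j\ge1,\ j\text{ odd}}\frac{2r^j}j=\operatorname{arsinh}M .$$
Consequently,
$$0\le\kappa\le\frac{1+\varepsilon}{2\arctan(1/\varepsilon)}\sum_{j\ge1,\ j\text{ odd}}\frac{2r^j}{j}\,\kappa_j,\qquad \kappa_j(\theta,\theta'):=\frac{\sin\big(j(\varphi(\theta)-\varphi(\theta'))/2\big)}{\sin((\theta-\theta')/2)}.\tag{6}$$
All these kernels are $2\pi$-periodic, so (6) holds everywhere. The series converges uniformly because $\sup|\kappa_j|=O(j)$.

It remains to show that each $\kappa_j$ defines a contraction. On functions with $f(\theta+2\pi)=-f(\theta)$, consider
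$$(\mathcal Sf)(\theta):=\mathrm{p.v.}\int_{\theta-\pi}^{\theta+\pi}\frac{f(\theta')}{\sin((\theta-\theta')/2)}\,\frac{d\theta'}{2\pi}.$$
For $\nu\in\mathbb Z+\frac12$, the integral of the Dirichlet kernel gives $\mathcal Se^{i\nu\theta}=-i\operatorname{sign}(\nu)e^{i\nu\theta}$. Thus $\mathcal S$ is an $L^2$ isometry.

Multiplication by $\psi:=e^{ij\varphi/2}$ is also an isometry, and it exchanges periodic and antiperiodic functions. The operator with kernel $\kappa_j$ equals $(\psi\mathcal S\bar\psi-\bar\psi\mathcal S\psi)/(2i)$, so its norm is at most $1$. Since $\kappa\ge0$, the domination (6) gives $\|\mathcal K\|\le\Lambda^\circ$. Finally, $\operatorname{arsinh}M<\ln(1+2M)$. $\square$

**Proposition 1.** *There are a number $\Lambda<\Lambda_n$ and a real rational scalar function $h$, with $h$ and $1/h$ analytic, such that*
$$\sup_{\mathbb T}\big|h^{-1}P_-(hf)\big|\le\Lambda\sup_{\mathbb T}|f|$$
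*for every vector-valued rational $f$ with $bf$ analytic. The degree of $h$ is bounded by a polynomial in $n$ that does not depend on $b$.*

*Proof.* Let $\Lambda':=\sqrt{\Lambda^\circ\Lambda_n}$. By Lemma 3, the series $p:=\sum_{j\ge0}(\mathcal K/\Lambda')^j1$ converges in $L^2$, and
$$p=1+\mathcal Kp/\Lambda'.\tag{7}$$
Hence $p$ is continuous, $p\ge1$ and $\mathcal Kp\le\Lambda'p$. Since $b$ is real, $p(\bar\zeta)=p(\zeta)$.

Define $\delta>0$ by $(1+\delta)^3=\Lambda_n/\Lambda'$. There is a real rational $h$, with $h$ and $1/h$ analytic, such that
$$p/(1+\delta)\le|h|\le(1+\delta)\,p\quad\text{on }\mathbb T.\tag{8}$$
Indeed, approximate $p^2$ by an even trigonometric polynomial and apply the Fejér–Riesz factorization. The appendix gives a choice of polynomially bounded degree.

By (8), $\mathcal K|h|\le\Lambda|h|$ with $\Lambda:=(1+\delta)^2\Lambda'<\Lambda_n$. Now apply Lemma 2 to $hf$. $\square$

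We can now define the controller in discrete time. Put $\zeta:=1/z$ and
$$b(\zeta):=\frac{\det(\zeta I-A_0)}{\det(I-\zeta A_0)},\qquad F_0:=z\,U(1/z)^\top G_0(z).$$
Regard $F_0$ as a function of $\zeta$, and take $h$ from Proposition 1. The controller is (4) with
$$V:=-\zeta\,h^{-1}P_+(hF_0).\tag{9}$$
This $V$ is real rational, stable and strictly proper in $z$. Its McMillan degree is at most $2n\deg h+3n$. It is determined by $A_c$, $B_c$ and $\mathbf A$, so no noise bound enters.

**Proposition 2.** *In discrete time, the response $G$ defined by (9) satisfies*
$$\|GE\|_\infty\le c_n\|G'E\|_\infty\tag{10}$$
*for every matrix $E$ with $n$ rows and every response $G'$.*

*Proof.* Write $G'=G_0+UV'$. On $\mathbb T$, define $F:=zU^*G$ and $F':=zU^*G'$. Since $U^*U=I$,
$$F=F_0+zV=h^{-1}P_-(hF_0),\qquad F'=F_0+zV'.$$
The function $hzV'$ is analytic in $\zeta$, so $P_-$ annihilates it. Therefore
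$$F=h^{-1}P_-(hF').$$

The product $bF'$ is analytic, because $zG'$ is analytic in $\zeta$ and $\det(\zeta I-A_0)U(\zeta)^\top$ is a polynomial. Proposition 1 gives
$$|FEe|\le\Lambda\|G'E\|_\infty\quad\text{on }\mathbb T$$
for every complex unit vector $e$. Moreover, $(I-UU^*)G=(I-UU^*)G'$. Hence
$$|GEe|^2=|(I-UU^*)G'Ee|^2+|FEe|^2\le(1+\Lambda_n^2)\|G'E\|_\infty^2.\qquad\square$$

**Theorem 1.** *For all discrete-time data satisfying Assumption 1, there is a $c_n$-universal controller whose order is bounded by a polynomial in $n$. When $(A_c,B_c)$ is stabilizable, it is given by (4) and (9).*

*Proof.* Let $\Delta$ be admissible and $c_n\Delta$ feasible. By Lemma 1, some response $G'$ satisfies $\|G'Q_{c_n\Delta}^{1/2}\|_\infty<1$. By (10) and (2),
$$\|GQ_\Delta^{1/2}\|_\infty\le c_n\|G'Q_\Delta^{1/2}\|_\infty\le\|G'Q_{c_n\Delta}^{1/2}\|_\infty<1 .$$
By Lemma 1, the controller quadratically stabilizes $\mathcal C_\Delta$. The order bound follows from Proposition 1. $\square$

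The same factor is achieved in continuous time.

**Theorem 2.** *For all continuous-time data satisfying Assumption 1, there is a $c_n$-universal controller whose order is bounded by a polynomial in $n$.*

*Proof.* Let $z$ be the Laplace variable, and put $\zeta:=(1-z)/(1+z)$. Let the zeros of $b$ be the images of the eigenvalues of $-A_0$. Define
$$F_0:=U(-z)^\top G_0(z),\qquad \tilde V:=-h^{-1}P_+(hF_0).$$
The proof of Proposition 2, without the factor $z$, gives
$$\|(F_0+\tilde V)E\|_\infty\le\Lambda\|G'E\|_\infty$$
for all $E$ and $G'$.

The matrix $\tilde V$ is stable and proper. To make it strictly proper, take $V:=\tilde V/(1+\tau z)$ with $\tau>0$. Then
$$F_0+V=\frac{F_0+\tilde V}{1+\tau z}+\frac{\tau z}{1+\tau z}F_0 .$$
The last term tends to zero uniformly on the imaginary axis as $\tau\to0$, because $F_0$ is strictly proper. Also, (3) at $z=0$ gives
$$\|E\|\le\|[A_c\ \ B_c]H^{-1}\|\,\|G'E\|_\infty .$$
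Since $\Lambda<\Lambda_n$, one value of $\tau$ therefore gives $\|(F_0+V)E\|_\infty\le\Lambda_n\|G'E\|_\infty$ for all $E$ and $G'$. Inequality (10) follows as before, and the proof of Theorem 1 applies. $\square$

## 4 Limits of control without a noise bound

This section is in discrete time. Both lower bounds use a long open-loop experiment on an unstable system, described in the next lemma.

**Lemma 4.** *Let $A=\operatorname{diag}(A_a,A_b)$ with state $(x_a,x_b)$, where the second block may be absent. Assume that all eigenvalues of $A_a$ have modulus greater than $1$. Let $J$ map $(x,u)$ to $(x_b,u)$. Consider a noise-free trajectory of $(A,B)$ and a time $t_0$ such that:*

- *$(x_b(t),u(t))=0$ for $t\ge t_0$;*
- *the components of $(x_b,u)$ are orthonormal sequences;*
- *$x_a(t_0)$ is a cyclic vector of $A_a$.*

*For large $T$, its first $T$ samples satisfy Assumption 1, $[A_c\ \ B_c]=[A\ \ B]$, $Q_\Delta=\Delta\Delta^\top$ and $J\mathbf AJ^\top=I$. Moreover, $\mathbf A^{-1}\to J^\top J$ as $T\to\infty$.*

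*Proof.* Partition $\mathbf A$ according to $x_a$ and $(x_b,u)$. For $T\ge t_0$, we have $\mathbf A_{22}=I$, and $\mathbf A_{12}$ does not depend on $T$.

For $e\ne0$, the sum $\sum_t(e^\top x_a(t))^2$ diverges. Otherwise cyclicity would give $e^\top A_a^t\to0$, which is impossible. By monotonicity in $T$ and compactness of the unit sphere, $\lambda_{\min}(\mathbf A_{11})\to\infty$. Block inversion gives $\mathbf A\succ0$ for large $T$, and $\mathbf A^{-1}\to J^\top J$. The remaining claims hold because $D_0=0$. $\square$

For these data, $J\mathbf AJ^\top=I$ implies
$$[A\ \ B]+\Delta\Gamma J\in\mathcal C_\Delta\ \text{ whenever }\|\Gamma\|\le1,\qquad J^\top J\preceq H^2.\tag{11}$$

### 4.1 Controllers of arbitrary order

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $n\ge8$, there are discrete-time data with $n$ states and one input, taken from one trajectory and satisfying Assumption 1, such that every weakly $c$-universal LTI controller has*
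$$\pi c\ge\ln n-\ln\ln n-C .$$

*Proof.* Put $k:=2\lfloor n/4\rfloor$, $N:=n-k+1$, $\alpha:=1/\ln n$ and $a:=16N/\alpha$.

*Step 1: the data.* Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Define $A_ae_j=e_{j+1}$ for $j<N$ and $A_ae_N=ae_1$, and let $x_a^+=A_ax_a+e_1u$. The state $x_b\in\mathbb R^{k-1}$ stores the last $k-1$ inputs.

A unit impulse applied from $x(0)=0$ satisfies Lemma 4. The system is stabilizable, so $\Delta=0$ is feasible. Thus a weakly $c$-universal controller stabilizes the model.

*Step 2: a controller is a linear interpolation operator.* The eigenvalues of $A_a$ are the roots of $z^N=a$, with left eigenvectors $\ell(z):=(1,z,\dots,z^{N-1})$. Call their reciprocals $\zeta=1/z$ the *nodes*.

For a real polynomial $g$ of degree less than $2N$, let $e(g)\in\mathbb R^n$ have zero $x_b$-part, and let its $x_a$-part solve
$$\ell(z)\,e(g)_a=-\zeta g(\zeta)\quad\text{at every node}.$$
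Set $\Psi_u:=\zeta g(\zeta)$ and $\Psi_x:=(zI-A)^{-1}(B\Psi_u+e(g))$. The unstable poles cancel, so $\Psi(g):=(\Psi_x,\Psi_u)$ is stable and strictly proper.

For a controller that stabilizes the model, define $Lg:=\Phi_u\,e(g)/\zeta$. This function is analytic and depends only on the values of $g$ at the nodes. Multiplying (3) by $(\ell(z),0)$ shows that $Lg=g$ at the nodes. Extend $L$ linearly to complex polynomials.

*Step 3: universality bounds this operator.* Define
$$\nu(g):=\sup_{\zeta\in\mathbb T}\big(|g(\zeta)|^2+|g(\bar\zeta)|^2\big)^{1/2},\qquad \beta(\zeta):=\Big(1-\frac1k\Big|\sum_{j=0}^{k-1}\zeta^{2j}\Big|\Big)^{1/2}.$$
We claim that, for large $T$, every weakly $c$-universal controller satisfies
$$\beta\,|Lg|\le(1+\alpha)\,c\,\nu(g)\quad\text{on }\mathbb T\tag{12}$$
for all complex $g$ of degree less than $2N$.

Write $g=g'+ig''\ne0$ with real polynomials $g',g''$. Put $E:=[e(g')\ \ e(g'')]$ and $\Psi:=[\Psi(g')\ \ \Psi(g'')]$. With $\mathbf d:=(\zeta,\dots,\zeta^{k-1},1)^\top$, we have $J\Psi=\mathbf d\,\Psi_u$. Hence
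$$\|J\Psi\|_\infty=\sqrt{k/2}\,\nu(g).$$
The matrix $\Psi$ depends real-linearly on $g$, and $\nu$ is a norm on a finite-dimensional space. By Lemma 4, we can therefore fix $T$ so that
$$\|H\Psi\|_\infty<(1+\alpha)\sqrt{k/2}\,\nu(g)\quad\text{for all }g\neq0 .$$

Let $1/s:=(1+\alpha)c\sqrt{k/2}\,\nu(g)$. By item 4 of Lemma 1, the bound $csE$ is feasible. By (11), the controller stabilizes $[A\ \ B]+E\Gamma J$ for every real $\Gamma$ with $\|\Gamma\|\le s$.

Suppose that (12) fails at $\zeta\in\mathbb T$, and put $t:=1/(\zeta\,Lg(\zeta))$. The smallest singular value of $[\operatorname{Re}\mathbf d\ \ \operatorname{Im}\mathbf d]$ is
$$\sqrt{(k-|\mathbf d^\top\mathbf d|)/2}=\sqrt{k/2}\,\beta(\zeta)>0 .$$
The real and imaginary parts of $t(1,i)^\top$ are orthogonal and have length $|t|$. So there is a real $\Gamma$ with
$$\Gamma\mathbf d=t(1,i)^\top,\qquad\|\Gamma\|=\frac{|t|}{\sqrt{k/2}\,\beta(\zeta)}<s .$$
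For this $\Gamma$, at $z=1/\zeta$,
$$\det(I-\Gamma J\Phi E)=1-\Phi_uE\,\Gamma\mathbf d=1-\zeta t\,Lg(\zeta)=0 .$$
The perturbed closed loop has an eigenvalue on $\mathbb T$. This contradiction proves (12).

*Step 4: a test polynomial.* On $[-\pi,\pi]$, let $f(\theta):=i\operatorname{sign}(\theta)\mathbf 1_{|\theta|\le\alpha}$. Define
$$g(\zeta)=\sum_jg_j\zeta^j:=\zeta^N\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\hat f(j)\zeta^j .$$
Since $\hat f(-j)=-(1-\cos j\alpha)/(\pi j)$ for $j\ge1$,
$$\pi\Big|\sum_{j<N}g_j\Big|=\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)\frac{1-\cos j\alpha}{j}\ge\ln(N\alpha)-O(1).\tag{13}$$
Here we used that the partial sums of $\sum_j\cos(j\alpha)/j$, and hence their averages, are at most $\ln(1/\alpha)+O(1)$. This follows by summation by parts over $j>1/\alpha$.

By positivity of the Fejér kernel, $|g|$ is bounded on $\mathbb T$ by the Fejér mean of $\mathbf 1_{[-\alpha,\alpha]}$. In particular, $|g|\le1$. For $\omega\in\mathbb T$, put $g^\omega(\zeta):=g(\bar\omega\zeta)$. Then $\nu(g^\omega)\le2$ always. Moreover, $\nu(g^\omega)\le1$ when the arcs of half-length $\alpha$ around $\omega$ and $\bar\omega$ are disjoint. Thus
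$$\int\nu(g^\omega)\,d\sigma(\omega)\le1+\alpha.\tag{14}$$

*Step 5: averaging.* Since $k$ is even,
$$1-\beta(e^{i\theta})^2\le\min\{|\cos\theta|,\ 1/(k|\sin\theta|)\}.$$
Use the first bound where $|\sin\theta|<2/k$ and the second elsewhere. This gives $-\int\ln\beta\,d\sigma=O(\ln k/k)$. So the outer function $q$ with $|q|=\beta$ on $\mathbb T$ is bounded by $1$ and has $q(0)=1-O(\ln n/n)$.

Let $\lambda_j$ be the coefficient of $\zeta^j$ in $q\,L(\zeta^j)$. By (12), $|q\,L(\zeta^j)|\le3c$. There are two cases.

- If $j<N$, then $q\,L(\zeta^j)-q\zeta^j$ vanishes at the nodes. It equals $\zeta^N-1/a$ times a holomorphic function bounded by $8c$. Hence $|\lambda_j-q(0)|\le8c/a$.
- If $N\le j<2N$, then $L(\zeta^j)=L(\zeta^{j-N})/a$. Hence $|\lambda_j|\le3c/a$.

By (12) and (14),
$$\Big|\sum_jg_j\lambda_j\Big|=\Big|\int q(\omega)\,(Lg^\omega)(\omega)\,d\sigma(\omega)\Big|\le(1+\alpha)^2c .$$
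Since $\sum_j|g_j|\le2N$ and $a=16N/\alpha$, it follows that
$$q(0)\Big|\sum_{j<N}g_j\Big|\le\big((1+\alpha)^2+\alpha\big)c .$$
Combine this with (13), $N\ge n/2$ and $\alpha=1/\ln n$. $\square$

Let $c_n^\star$ be the infimum of the factors $c$ such that all discrete-time data with $n$ states, satisfying Assumption 1, admit a $c$-universal controller. Theorems 1 and 3 give
$$\ln n-\ln\ln n-O(1)\ \le\ \pi c_n^\star\ \le\ \ln n+2\ln\ln n+O(1).$$
The same estimates hold for weak universality.

### 4.2 Static gains

**Theorem 4.** *In discrete time, the following hold.*

1. *For all data satisfying Assumption 1 and every $c>\sqrt n$, there is a $c$-universal static gain.*
2. *For every $n$, there are data with $n$ states and $n$ inputs, taken from one trajectory and satisfying Assumption 1, such that every $c$-universal static gain has $c\ge(n^{1/4}-1)/4$.*

*Proof.* For item 1, let $\mathcal Q$ be the set of matrices $Q\succeq0$ for which some static gain quadratically stabilizes the ellipsoid (1), with $Q$ in place of $Q_\Delta$. This set is convex, because the LMI of [1, Thm. 1 and Cor. 1] is jointly affine in $Q$ and its decision variables. By Lemma 1, it contains a positive definite matrix. By Lemma 1 and (3) at $z=1$, it is bounded.

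Let $Q_*$ maximize $\log\det$ on the closure of $\mathcal Q$. First-order optimality gives $\operatorname{tr}(Q_*^{-1}Q)\le n$, and hence $Q\preceq nQ_*$, for all $Q\in\mathcal Q$.

Since $c^2>n$, there is $Q'\in\mathcal Q$ with $Q'\succeq(n/c^2)Q_*$. If $c\Delta$ is feasible, then (2) gives $Q_\Delta\preceq(n/c^2)Q_*\preceq Q'$. So a gain designed for $Q'$ is $c$-universal.

For item 2, let $S:=\operatorname{diag}(a_1,\dots,a_n)$ with $a_j:=4^{-j}$, and take $A:=I+S$ and $B:=S$. Start at $x(0)=0$, apply the $n$ standard basis vectors as consecutive inputs, and then apply zero. Lemma 4 holds without a block $x_b$.

Define
$$\phi_j(z):=\frac{4a_j(z-1)}{(z-1+a_j)^2}.$$
This function is stable and strictly proper, and $\phi_j(1+a_j)=1$. On $\mathbb T$ we have $|z-1+a_j|^2\ge a_j^2+\frac34|z-1|^2$. With $t_j:=\sqrt3\,|z-1|/(2a_j)$, this gives
$$|\phi_j|^2\le\tfrac{64}3\min\{\tfrac14,\ t_j^2,\ t_j^{-2}\}.$$
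The $t_j$ form a geometric sequence of ratio $4$, so
$$\sum_j|\phi_j|^2\le\tfrac{64}3\cdot2\big(\tfrac14+\tfrac1{15}\big)<16 .$$

For $e\in\{-1,1\}^n$, take $E:=Se$ and $\Psi_u:=-(e_j\phi_j)_{j=1}^n$. Then $\Psi_x:=(zI-A)^{-1}S(\Psi_u+e)$ is stable. Fix $T$ so large that $\|H\Psi\|_\infty<4$ for all these $e$. By Lemma 1, every bound $Se/4$ is feasible.

Let $K$ be a $c$-universal static gain, and put $Y:=\Phi_uS$. Lemma 1 and (11) give $|Y(z)e|\le4c$ on $\mathbb T$ for all sign vectors $e$. Averaging the squares over $e$ yields
$$\|Y(z)\|\le\|Y(z)\|_F\le4c\quad\text{on }\mathbb T.\tag{15}$$

Because the gain is static, $\Phi_x=(zI-A-BK)^{-1}$ and $\Phi_u=K\Phi_x$. The resolvent identity gives
$$Y(z)=Y(1)Z(z),\qquad Z(z):=I-(z-1)S^{-1}\Phi_x(z)S .$$
Equation (3) gives
$$(zI-A)\,S^{-1}\Phi_x(z)S=I+Y(z).\tag{16}$$
On $\mathbb T$ we have $|z-1|\le|z-1-a_j|$, so (15) and (16) imply $\|Z\|\le2+4c$. By the maximum principle, this bound holds for all $|z|\ge1$.

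At $z=1+a_j$, equation (16) shows that row $j$ of $Y(z)$ has norm $1$. Hence row $j$ of $Y(1)$ has norm at least $1/(2+4c)$. Summing the squares over $j$ and using (15) gives
$$\sqrt n\le4c(2+4c)\le(4c+1)^2.\qquad\square$$

## 5 Discussion and interpretations

### 5.1 Certainty equivalence with a colored disturbance

For any response $G'=G_0+UV'$ in discrete time, the proof of Proposition 2 gives the orthogonal decomposition
$$\|hG'\|_2^2=\|h(I-UU^*)G_0\|_2^2+\|P_-(hF_0)\|_2^2+\|P_+(hF_0)+hzV'\|_2^2,$$
where $\|\cdot\|_2$ is the $L^2(\sigma)$ norm built on the Frobenius norm. The choice (9) makes the last term vanish.

So the controller of Theorem 1 is a certainty-equivalence design. It is the optimal regulator of the least-squares model, with cost matrix $\mathbf A^{-1}$, for white noise filtered by $h$. The filter is a design device and says nothing about the spectrum of the actual noise. The construction uses a Riccati equation, the scalar linear integral equation (7), and a rational approximation with spectral factorization.

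This quantifies the comparison in [1, §4.2]. With the right coloring, certainty equivalence is within $c_n$ of robust design for every energy bound. By Theorem 4, no choice of weights or regularizers that produces a static gain can have this property for all data when $n$ is large.

### 5.2 The actual noise and other noise models

The tightest valid bound is $\Delta=D_0$. Since the controller does not depend on $\Delta$, it also competes with a designer who is told this bound.

**Corollary 1.** *Under Assumption 1, the controller of Theorem 1 or 2 has the following properties.*

1. *If $c_nD_0$ is feasible, it stabilizes the true system.*
2. *Let $\mathcal D\subset\mathbb R^{n\times T}$ be such that $D\in\mathcal D$ and $D'D'^\top\preceq DD^\top$ imply $D'\in\mathcal D$. If some controller quadratically stabilizes all systems consistent with noise in $c_n\mathcal D$, then ours stabilizes every system consistent with noise in $\mathcal D$.*

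*Proof.* For item 1, the true system lies in $\mathcal C_{D_0}$. For item 2, a system explained by $D\in\mathcal D$ lies in $\mathcal C_D$. Every system in $\mathcal C_{c_nD}$ is consistent with noise in $c_n\mathcal D$. So $c_nD$ is feasible by Lemma 1. $\square$

Item 2 covers weighted Frobenius bounds $\|\Omega D\|_F\le1$ and separate energy bounds for each channel. It also covers energy-bounded noise that acts on an unknown small set of channels. One controller serves all of these models.

### 5.3 Scope of the results

The design needs no noise bound, but the guarantee remains conditional on the noise being small enough. This is unavoidable, since every system is consistent with the data for some noise.

The comparison is with energy-type bounds on process noise. It does not capture the extra information in instantaneous bounds, and it does not cover measurement noise.

The lower bounds are proved in discrete time and for LTI controllers. They say nothing about nonlinear or time-varying controllers. The exact exponent for static gains, between $1/4$ and $1/2$, remains open.

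## Appendix: Proof of the degree bound in Proposition 1

We construct $h$ satisfying (8) with degree polynomial in $n$. For $M\ge1$,
$$\ln(1+2M)-\operatorname{arsinh}M\ge\ln\Big(1+\frac1{4M+1}\Big).$$
Hence $1/\delta$ is bounded by a polynomial in $n$. Also $\delta<1$, since $\Lambda_n/\Lambda^\circ\le2$.

Write $b$ with denominator $\chi(\zeta):=\prod_i(1-\bar\lambda_i\zeta)$. Put
$$\mathsf D(\zeta,\omega):=\frac{b(\zeta)-b(\omega)}{\zeta-\omega},\qquad d\mu:=\frac{p\,d\sigma}{\Lambda'} .$$
In each variable, $\mathsf D$ belongs to the $n$-dimensional space $\mathcal V$ of polynomials of degree less than $n$ divided by $\chi$.

By Auerbach's lemma, $\mathcal V$ has a basis $f_1,\dots,f_n$ of unit vectors in $L^1(\mu)$ whose coordinate functionals have norm $1$. Thus $\mathsf D(\zeta,\omega)=\sum_i\gamma_i(\zeta)f_i(\omega)$ with $\gamma_i\in\mathcal V$. Since $|\mathsf D|\le2\kappa$, equation (7) gives
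$$|\gamma_i(\zeta)|\le\|\mathsf D(\zeta,\cdot)\|_{L^1(\mu)}\le2(p(\zeta)-1).$$

On $\mathbb T$, define the positive functions $s:=(1+\sum_i|\gamma_i|^2)^{1/2}$ and $f:=\sum_i|f_i|$. They satisfy
$$s\le2\sqrt n\,p,\qquad\int f\,d\mu=n,\qquad|\mathsf D(\zeta,\omega)|\le s(\zeta)f(\omega).$$
Let $\Xi(t_1,t_2):=\sqrt{t_1/(1+\rho^2-2\rho t_2)}$ on $[0,1]\times[-1,1]$. Then (7) becomes
$$\frac{p(\zeta)}{s(\zeta)}=\sqrt{s(\zeta)^{-2}}+\int f(\omega)\,\Xi\!\left(\frac{|\mathsf D(\zeta,\omega)|^2}{s(\zeta)^2f(\omega)^2},\ \operatorname{Re}\big(b(\zeta)\overline{b(\omega)}\big)\right)d\mu(\omega).\tag{17}$$

The square root on $[0,1]$ and the function $\Xi$ are Hölder continuous with exponent $1/2$ and constant $O(\varepsilon^{-3})$. Their Bernstein polynomials of some degree $N_0$, polynomial in $n$, approximate them uniformly within $\delta/(8n^{3/2})$. Substitute these polynomials into the right side of (17) and call the result $r(\zeta)$. Then
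$$|sr-p|\le s\,(n+1)\frac{\delta}{8n^{3/2}}\le\frac{\delta p}2 .$$

As a function of $\zeta$, each argument in (17) is a ratio of trigonometric polynomials of degree at most $n$. Its denominator is $|\chi|^2s^2$ or $|\chi|^2$, which is positive and independent of $\omega$. Hence $s^2r^2$ is a ratio of positive trigonometric polynomials of degree $O(nN_0)$.

The average of $s^2r^2$ at $\zeta$ and $\bar\zeta$ is then a ratio of positive even trigonometric polynomials of degree $O(nN_0)$. Since $p(\bar\zeta)=p(\zeta)$, it lies between $(1-\delta/2)^2p^2$ and $(1+\delta/2)^2p^2$. Apply the Fejér–Riesz factorization to its numerator and denominator. This gives a real rational $h$ of degree $O(nN_0)$, with $h$ and $1/h$ analytic, that satisfies (8). $\square$
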